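# The exact tail bound in terms of the squared variation for supermartingales with differences bounded from below

Claude

*Autonomous unpublished manuscript*

**Abstract.** For supermartingales with differences bounded from below, Fan, Grama and Liu gave an exponential bound on the probability of reaching a level $x$ while the squared variation is at most $v^2$. We determine, for all $x,v>0$, the exact supremum of this probability over all such supermartingales and all horizons. It is obtained by finitely many elementary integrations, and it is approached by explicit martingales. The result extends to differences centered at predictable values, provided the centered differences are bounded from below, and to events that also restrict the smallest observed difference. The proof rests on an exchange inequality, which determines the order in which negative jumps should be made. We give asymptotics of the optimal bound in three regimes, and applications to sequential tests, betting and branching processes.

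**Keywords:** supermartingales; squared variation; sharp tail bounds; Bellman function; empirical Bernstein inequality.

**AMS MSC:** 60E15; 60G42.

## 1. Introduction

Let $(\xi_i,\mathcal F_i)_{i=1,\dots,n}$ be supermartingale differences, that is, adapted integrable random variables with $\mathbf E(\xi_i|\mathcal F_{i-1})\le0$. Write
$$S_k=\sum_{i=1}^k\xi_i,\qquad [S]_k=\sum_{i=1}^k\xi_i^2 .$$
Freedman's inequality [6] controls $S_k$ through the conditional variances, which an observer usually does not know. Fan, Grama and Liu [5, Corollary 2.3] found a counterpart that involves only the observed differences.

**Theorem A.** *If $\xi_i\ge-1$ for all $i$, then, for all $x,v>0$,*
$$\mathbf P\big(S_k\ge x\text{ and }[S]_k\le v^2\text{ for some }k\big)\le B(x,v):=\Big(1+\frac{x}{v^2}\Big)^{v^2}e^{-x}.\tag{1.1}$$

Under other hypotheses, exponential bounds with the squared variation are due to de la Peña [4] and to Bercu and Touati [2]. The supermartingale behind (1.1) has become a standard tool in sequential statistics. Howard, Ramdas, McAuliffe and Sekhon [7] showed that the differences in $[S]_k$ may be centered at predictable values, and obtained empirical Bernstein confidence sequences in this way. See also Waudby-Smith and Ramdas [14].

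When the differences are controlled by deterministic bounds, Bentkus [1] and Pinelis [11] replaced exponential estimates by constant multiples of binomial, Poisson or normal tails. Here we ask for more: *what is the largest possible value of the left-hand side of (1.1)?* As far as we know, this value has not been determined before.

Theorems 2.1 and 2.2 give the supremum over all horizons, for every $x$ and $v$. It is a function $U(x,v^2)$ which is affine in $x$ for $x\le v$ and is an exponential polynomial for $x\ge v$. For instance,
$$U(x,1)=\Big(x+\frac{e^2-1}{2}\Big)e^{-x-1},\qquad x\ge1.\tag{1.2}$$
Thus $U(4,1)\approx0.0485$, whereas $B(4,1)\approx0.0916$. The extremal martingale uses jumps of both signs, and it spends the fractional part of $v^2$ *before* the integer part. We also solve the more general problem in which $\xi_i\ge-\epsilon$ is known in advance, for some $\epsilon\ge1$, and the event requires every observed difference to be at least $-1$. We do not determine the optimum for a fixed horizon $n$.

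Three earlier exact results are close to ours.

- Kato [9] found the optimal form of Azuma's inequality for $|\xi_i|\le1$ at integer levels.
- Stolyarov, Vasyunin, Zatitskiy and Zlotnikov [12] studied martingales with $[S]_n\le v^2$ on *every* path. They proved $\mathbf P(S_n\ge x)\le\frac e2e^{-x/v}$, with the best constant. In (1.1) the restriction is part of the event, and (1.2) shows that this changes the order of the tail.
- Storopoli [13] found the sharp tails of sums of $[0,1]$-valued variables in terms of their compensators. His Theorem 9 also has a recursion by exponential averaging that spends the fractional part of a budget first, verified through first-order differential inequalities. That budget is linear in the increments. Ours is quadratic and the increments have both signs, which leads to a parabolic boundary and a third-order comparison.

We follow Burkholder's method [3, 10], with the main inequality in tangent form as in [12]. The new ingredients are the function $U$ and the exchange inequality of Lemma 4.2.

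Section 2 contains the main results and Section 3 the applications. The proofs occupy Sections 4–7.

## 2. Main results

Fix $\epsilon\ge1$. We define $U=U^\epsilon$ on $[0,\infty)^2$ recursively, starting from $U(x,0)=e^{-x/\epsilon}$. For $s>0$ write
$$s=m+a^2,\quad m\in\{0,1,2,\dots\},\quad 0<a\le1,\qquad r=\sqrt s,\qquad \kappa(s)=\frac{1-U(r+a,m)}{r+a},$$
and set
$$U(x,s)=\begin{cases}1-\kappa(s)\,x,&0\le x\le r,\\[2mm] \big(1-\kappa(s)r\big)e^{-(x-r)/a}+\dfrac1a\displaystyle\int_r^xe^{-(x-t)/a}\,U(t+a,m)\,dt,&x>r.\end{cases}\tag{2.1}$$
Computing $U(\cdot,s)$ takes $\lceil s\rceil$ integrations of exponential polynomials.

**Theorem 2.1.** *Let $\hat\xi_i$ be $\mathcal F_{i-1}$-measurable real random variables, and assume that $\eta_i:=\xi_i-\hat\xi_i\ge-\epsilon$ for all $i$. Then, for all $x,v>0$,*
$$\mathbf P\Big(S_k\ge x,\ \sum_{i=1}^k\eta_i^2\le v^2\ \text{and}\ \min_{i\le k}\eta_i\ge-1\ \text{for some }k\in[1,n]\Big)\le U^\epsilon(x,v^2).\tag{2.2}$$

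For $\epsilon=1$ the condition on the minimum holds automatically. If also $\hat\xi_i=0$, the event is that of (1.1). By scaling, if $0<y\le\epsilon$ and the event requires $\min_{i\le k}\eta_i\ge-y$, then the bound is $U^{\epsilon/y}(x/y,v^2/y^2)$.

The bound cannot be lowered at any point.

**Theorem 2.2.** *Let $\epsilon\ge1$ and $x,v>0$, and take $\hat\xi_i=0$. The supremum of the left-hand side of (2.2), over all $n$ and all finitely valued martingale differences with $-\epsilon\le\xi_i\le v$, equals $U^\epsilon(x,v^2)$.*

In particular $U^1(x,v^2)\le B(x,v)$. Moreover, an additional assumption $\xi_i\le c$ brings no improvement when $c\ge v$.

The martingales of Theorem 2.2 approximate the following process. Let $z$ be the distance that remains to the level $x$, and let $s=m+a^2$ be the unspent part of $v^2$.

- If $z>\sqrt s$, the process drifts upward, compensated by jumps $-a$.
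- If $z=\sqrt s$, it jumps either by $-a$ or straight to the level $x$.
- If $z<\sqrt s$, it drifts downward, compensated by a jump to the level $x$.
- Once $s=0$, it drifts upward, compensated by a jump $-\epsilon$ which ends the attempt.

*Example 1.* The order of the jumps matters. Let $\epsilon=1$ and $x^2=v^2=5/4$. The rule above uses $-1/2$ before $-1$ and succeeds with probability about $0.552$. The same rule with these two jumps interchanged gives about $0.548$.

For $\epsilon=1$ the recursion has convenient solutions. Put $\pi_j(t)=e^{-t}t^j/j!$ and $\pi_{-1}=0$.

**Corollary 2.3.** *Let $\epsilon=1$. For $0<v<1$ and $x\ge v$,*
$$U(x,v^2)=\frac{e^{-x-v}}{1-v}-\frac{(1+v)e^{-2v}-(1-v)}{2(1-v)}\,e^{1-x/v}.\tag{2.3}$$
*For integers $m\ge0$ and $x\ge\sqrt m$,*
$$U(x,m)=\sum_{j=0}^m\gamma_j\,\pi_{m-j}(x+m),\tag{2.4}$$
*where the constants $\gamma_0=1$, $\gamma_1=(e^2-3)/2,\dots$ are determined by the triangular system*
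$$\sum_{j=0}^m\gamma_j\Big\{(1+\sqrt m)\,\pi_{m-j}(m+\sqrt m)-\sqrt m\,\pi_{m-j-1}(m+\sqrt m)\Big\}=1,\qquad m\ge0.\tag{2.5}$$

The next result measures what is lost in (1.1). Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and put $\beta=1-\Phi(1)+\varphi(1)\approx0.4006$.

**Theorem 2.4.** *Let $\epsilon=1$.*

*(i) Let $v^2=m+\theta$ be fixed, with $m$ an integer and $0\le\theta<1$. As $x\to\infty$,*
$$U(x,v^2)\sim\frac{e^{-\sqrt\theta}}{1-\sqrt\theta}\ \frac{x^me^{-x-m}}{m!}.$$

*(ii) Let $t>0$ be fixed. As $v\to\infty$,*
$$U(tv,v^2)\to\begin{cases}1-t\varphi(1)/\beta,&t\le1,\\ (1-\Phi(t))/\beta,&t\ge1.\end{cases}$$

*(iii) If $x/v\to\infty$ and $x/v^2\to0$, then*
$$U(x,v^2)\sim\frac{1}{\beta\sqrt{2\pi}}\ \frac vx\ B(x,v).$$

By (i), the power $x^{v^2}$ in (1.1) is of the right order only when $v^2$ is an integer.

## 3. Applications to statistical estimation

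**1. Sequential tests for a mean.** Let $(Y_i)_{i\ge1}$ be nonnegative adapted observations and let $\mu>0$. Consider the hypothesis $H_0$ that $\mathbf E(Y_i|\mathcal F_{i-1})\le\mu$ for all $i$. No variance is assumed to exist.

**Theorem 3.1.** *Let $0<y\le L$, and let $\hat Y_i\le L$ be $\mathcal F_{i-1}$-measurable forecasts. Under $H_0$, for all $x,v>0$,*
$$\mathbf P\Big(\sum_{i=1}^k(Y_i-\mu)\ge x,\ \sum_{i=1}^k(Y_i-\hat Y_i)^2\le v^2\ \text{and}\ \max_{i\le k}(\hat Y_i-Y_i)\le y\ \text{for some }k\Big)\le U^{L/y}\Big(\frac xy,\frac{v^2}{y^2}\Big).$$
*If $\hat Y_i=L=\mu$, the right-hand side is the supremum of the left-hand side over $H_0$.*

In the latter case, the test that rejects on this event has level $\alpha$ if and only if the right-hand side is at most $\alpha$.

**2. Betting.** In round $k$ a gambler chooses a stake $\lambda_k$, depending on $\xi_1,\dots,\xi_{k-1}$, and gains $\lambda_k\xi_k$. The outcomes $\xi_k\ge-1$ are arbitrary real numbers.

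**Theorem 3.2.** *Fix $x,v>0$. The smallest initial capital with which the gambler can keep the capital nonnegative, and have at least $1$ whenever $S_k\ge x$ and $[S]_k\le v^2$, is $U^1(x,v^2)$.*

The optimal stakes are given in (4.10).

**3. Branching processes.** Consider a Galton–Watson process with $X_0=1$ and $X_k=\sum_{j=1}^{X_{k-1}}Y_{k,j}$, whose offspring law has mean $\mu\in(0,\infty)$. Put
$$N_n=\sum_{k=0}^{n-1}X_k,\qquad \mu_n=\frac1{N_n}\sum_{k=1}^nX_k,\qquad Q_n=\sum_{k=1}^n\sum_{j=1}^{X_{k-1}}(Y_{k,j}-\mu)^2.$$
Thus $\mu_n$ is the Harris estimator of $\mu$.

**Theorem 3.3.** *For all $x,v>0$,*
$$\mathbf P\big((\mu_n-\mu)N_n\ge x\text{ and }Q_n\le v^2\text{ for some }n\ge1\big)\le U^1\big(x/\mu,\ v^2/\mu^2\big).$$

## 4. Proof of Theorem 2.1

For $h\ge0$ write $A_hg=g+hg'$. These operators commute with each other and with translations. For $h>0$ and $g$ continuous and piecewise $C^1$, we shall often use the implication
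$$g(x_0)\ge0\ \text{ and }\ A_hg\ge0\text{ on }[x_0,\infty)\quad\Longrightarrow\quad g\ge0\text{ on }[x_0,\infty).\tag{4.1}$$
It holds because $e^{x/h}g(x)$ is nondecreasing.

Let $f$ be continuous on $[\rho,\infty)$, with $\rho\ge0$. For $a>0$ put $r=\sqrt{\rho^2+a^2}$, and define a function on $[r,\infty)$ by
$$P_af(x)=\frac r{r+a}\,e^{-(x-r)/a}f(r+a)+\frac1a\int_{r+a}^{x+a}e^{-(x+a-t)/a}f(t)\,dt.\tag{4.2}$$
Set $P_0f=f$. The left endpoint of the domain is part of the data, so $P_a$ moves it from $\rho$ to $r$. The function $F=P_af$ is the unique solution of
$$A_aF=f(\cdot+a),\qquad F(r)=rF'(r),\tag{4.3}$$
and it satisfies $F'(r)=f(r+a)/(r+a)$.

Let $\mathcal Q_\rho$ be the space of polynomials $q(t)=q_1t+q_2(t^2+\rho^2)$. For any constant $\sigma$,
$$A_h\big[q_1x+q_2(x^2+\sigma)\big]=q_1(x+h)+q_2\big((x+h)^2+\sigma-h^2\big).\tag{4.4}$$
Hence $P_aq(x)=q_1x+q_2(x^2+r^2)$.

Let $\mathcal C_\rho$ be the class of $f\in C^2[\rho,\infty)$ such that $f(\rho)=\rho f'(\rho)$ and $f''$ is nonpositive and nondecreasing.

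**Lemma 4.1.** *Let $f\in\mathcal C_\rho$.*

*(a) For $\rho<t_1\le t_2$ there is $q\in\mathcal Q_\rho$ that agrees with $f$ at $t_1$ and $t_2$, with $f\le q$ on $[t_1,t_2]$ and $f\ge q$ on the rest of $(\rho,\infty)$. If $t_1=t_2$, then moreover $q'(t_1)=f'(t_1)$ and $q''\le f''(t_1)$.*

*(b) $P_af\in\mathcal C_r$, where $r=\sqrt{\rho^2+a^2}$.*

*Proof.* For $t>\rho$ put
$$M(t)=\frac{2\,(tf'(t)-f(t))}{t^2-\rho^2}=\frac{\int_\rho^tuf''(u)\,du}{\int_\rho^tu\,du}.$$
This weighted mean of $f''$ is nondecreasing in $t$, and $M(t)\le f''(t)$.

(a) The variable $w=t+\rho^2/t$ is strictly increasing on $(\rho,\infty)$. The derivative of $f(t)/t$ with respect to $w$ is $M(t)/2$, so $f(t)/t$ is a convex function of $w$. The affine functions of $w$ are exactly the functions $q(t)/t$ with $q\in\mathcal Q_\rho$. Take the chord, or the tangent when $t_1=t_2$. For the tangent, $q''=M(t_1)$.

(b) Let $a>0$, $F=P_af$ and $z=r+a$, so that $z^2-\rho^2=2az$. Differentiating (4.3) gives
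$$aF''(r)=f'(z)-f(z)/z=aM(z).$$
Thus $F''(r)\le f''(r+a)$. Since $A_aF''=f''(\cdot+a)$, the value $F''(x)$ is a weighted mean of $F''(r)$ and of the values $f''(t)$, $r+a\le t\le x+a$. Therefore $F''(x)\le f''(x+a)\le0$, and $aF'''=f''(\cdot+a)-F''\ge0$. ∎

The next lemma is the core of the proof. It compares a first jump of size $b$ with a first jump of size $a$, at equal total cost $b^2+c^2=a^2+d^2$.

**Lemma 4.2** (exchange inequality). *Let $f\in\mathcal C_\rho$, $0\le a\le b\le d$ and $d>0$. Put $c=\sqrt{a^2+d^2-b^2}$ and $r=\sqrt{\rho^2+a^2+d^2}$. Then, for all $x\ge r$,*
$$(A_bP_aP_df)(x)\le(P_cf)(x+b).$$

*Proof.* If $c=0$, then $a=0$ and $b=d$, and equality holds by (4.3). Assume $c>0$. We have $a\le c\le d$ and $b^2c^2-a^2d^2=(b^2-a^2)(d^2-b^2)\ge0$. So $\Delta:=b+c-a-d$ satisfies
$$\Delta\ge0,\qquad \tfrac12\Delta^2+(a+d)\Delta=bc-ad.\tag{4.5}$$
Write $K=P_df$, $F=P_aK$, $H=P_cf$ and
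$$D(x)=H(x+b)-A_bF(x).$$
We show that $D(r)\ge0$, and that $A_aD\ge0$ on $[r,\infty)$. The lemma then follows from (4.1) if $a>0$, and directly if $a=0$. Put
$$\ell'=c+\sqrt{\rho^2+c^2},\qquad \ell=d+\sqrt{\rho^2+d^2},$$
and note that $\rho<\ell'\le\ell\le r+a+d\le r+b+c$.

*Step 1: $D(r)\ge0$.* We use a sign-change argument of Karlin–Novikoff type [8]. We have $F(r)=rF'(r)$ and $F'(r)=K(r+a)/(r+a)$, also when $a=0$. Hence
$$D(r)=H(r+b)-\frac{r+b}{r+a}K(r+a)=\int f\,d\nu,\qquad \nu=\nu_1-\nu_2,$$
where, by (4.2), the positive measures $\nu_1,\nu_2$ have the following form:

- $\nu_1$ has an atom at $\ell'$ and a density $C_1e^{t/c}$ on $(\ell',r+b+c)$;
- $\nu_2$ has an atom at $\ell$ and a density $C_2e^{t/d}$ on $(\ell,r+a+d)$.

Since $c\le d$, the ratio of the first density to the second is nondecreasing on $(\ell,r+a+d)$. So there is $t_0\in[\ell,r+a+d]$ such that $\nu\le0$ on $(\ell,t_0)$ and $\nu\ge0$ outside $[\ell,t_0]$.

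By (4.4), $D$ vanishes when $f$ is replaced by an element of $\mathcal Q_\rho$. Thus $\nu$ annihilates $\mathcal Q_\rho$. Take $q$ from Lemma 4.1(a) with $t_1=\ell$ and $t_2=t_0$. Then
$$D(r)=\int(f-q)\,d\nu\ge0.$$

*Step 2: $A_aD\ge0$.* Since $A_aF=K(\cdot+a)$,
$$A_aD(x)=(A_aH)(x+b)-(A_bK)(x+a).$$
Now let $q(t)=q_1t+q_2(t^2+\rho^2)$ be given by Lemma 4.1(a) with $t_1=t_2=\ell$. Define $g=q$ on $(-\infty,\ell]$ and $g=f$ on $[\ell,\infty)$. Then $g\le f$ on $(\rho,\infty)$. Moreover $g$ is $C^1$ and piecewise $C^2$ on $\mathbb R$, and $g''$ is nondecreasing. For $h\in\{c,d\}$ put
$$R_h(x)=\int_0^\infty e^{-u}\,g(x+h-hu)\,du,\qquad x\in\mathbb R.$$
Then $A_hR_h=g(\cdot+h)$, and
$$R_h(x)=q_1x+q_2(x^2+\rho^2+h^2)\qquad\text{for }x\le\ell-h.\tag{4.6}$$
This range includes $x=\sqrt{\rho^2+h^2}$, so $R_h$ satisfies the boundary condition of (4.3) there. Hence $R_h=P_hg$ on $[\sqrt{\rho^2+h^2},\infty)$, where $g$ is restricted to $[\rho,\infty)$.

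The operator $P_d$ uses only values on $[\ell,\infty)$, so $K=R_d$ on the domain of $K$. Also,
$$A_aH=\Big(1-\frac ac\Big)P_cf+\frac ac\,f(\cdot+c)$$
is monotone in $f$, so $A_aH\ge A_aR_c$. Therefore, for $x\ge r$,
$$A_aD(x)\ge \Lambda(x):=(A_aR_c)(x+b)-(A_bR_d)(x+a).$$

The function $\Lambda$ is $C^1$ and piecewise $C^2$ on $\mathbb R$. It vanishes near $-\infty$, by (4.4), (4.6) and the identity $c^2-a^2=d^2-b^2$. With $t=x+a+d$ we have, apart from finitely many points,
$$\begin{aligned}A_cA_d\Lambda(x)={}&g(t+\Delta)+(a+d)\,g'(t+\Delta)+ad\,g''(t+\Delta)\\&-g(t)-(b+c)\,g'(t)-bc\,g''(t).\end{aligned}$$
Since $g''$ is nondecreasing,
$$g(t+\Delta)\ge g(t)+\Delta g'(t)+\tfrac12\Delta^2g''(t),\quad g'(t+\Delta)\ge g'(t)+\Delta g''(t),\quad g''(t+\Delta)\ge g''(t).$$
Together with (4.5), these inequalities give $A_cA_d\Lambda\ge0$. Two applications of (4.1) yield $\Lambda\ge0$. ∎

We return to $U$. Put $\kappa(0)=1/\epsilon$, and extend $U$ to negative $x$ by $U(x,s)=1-\kappa(s)x$. Write $W_s=1-U(\cdot,s)$. Definition (2.1) says that
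$$W_{m+a^2}=P_aW_m\quad\text{on }[\sqrt{m+a^2},\infty),\qquad 0\le a\le1,\tag{4.7}$$
where $W_m$ is regarded as a function on $[\sqrt m,\infty)$. Subscripts on $U$ denote partial derivatives.

**Lemma 4.3.** *(a) For each $s\ge0$, the restriction of $W_s$ to $[\sqrt s,\infty)$ belongs to $\mathcal C_{\sqrt s}$. The function $U(\cdot,s)$ is positive, convex, nonincreasing and $C^1$ on $\mathbb R$.*

*(b) The function $\kappa$ is continuous and nonincreasing. The functions $U$ and $U_x$ are jointly continuous, and $|U_x|\le1/\epsilon$.*

*(c) $U+\epsilon U_x\ge0$.*

*Proof.* (a) Clearly $W_0\in\mathcal C_0$, so the first claim follows from (4.7) and Lemma 4.1(b). The condition $W_s(r)=rW_s'(r)$ says that the two pieces of (2.1) have the same slope at $r$. Hence $U(\cdot,s)$ is $C^1$ and convex. With the notation of (2.1),
$$U(r,s)=\frac a{r+a}+\frac r{r+a}\,U(r+a,m).\tag{4.8}$$
By induction, $0<U\le1$ for $x\ge0$. A convex function that is bounded on $[0,\infty)$ is nonincreasing.

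(b) We have $\kappa(m+a^2)=W_m(z)/z$, where $z=\sqrt{m+a^2}+a$ increases with $a$. Since $W_m$ is concave and $W_m(0)=0$, this ratio is nonincreasing. It tends to $\kappa(m)$ as $a\downarrow0$. This proves the claims on $\kappa$ and gives $|U_x|\le\kappa(s)\le1/\epsilon$.

Continuity in $s$ needs checking only as $s\downarrow m$. For $x\le\sqrt m$ it follows from that of $\kappa$. For $x>\sqrt m$ and small $a$, use $|U(x,s)-U(x+a,m)|=a|U_x(x,s)|\le a$. Thus $U$ is jointly continuous. So is $U_x$, because the functions $U(\cdot,s)$ are convex and differentiable.

(c) The claim holds for $s=0$. Suppose that it holds for $s=m$, and put $\rho=\sqrt m$. At $x=\rho$ it gives $\kappa(m)\le1/(\rho+\epsilon)$, so $U(\rho,m)\ge\epsilon/(\rho+\epsilon)$. It also shows that $e^{x/\epsilon}U(x,m)$ is nondecreasing. Hence, for $s=m+a^2=r^2$,
$$\begin{aligned}U(r+a,m)&\ge\frac{\epsilon\,e^{-(r+a-\rho)/\epsilon}}{\rho+\epsilon}=\frac{\epsilon}{r+\epsilon}\exp\Big\{-\frac a\epsilon-\int_\rho^r\frac{u\,du}{\epsilon(\epsilon+u)}\Big\}\\&\ge\frac{\epsilon}{r+\epsilon}\exp\Big\{-\frac a\epsilon-\frac{a^2}{2\epsilon^2}\Big\}\ \ge\ \frac{\epsilon-a}{r+\epsilon}.\end{aligned}$$
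This means that $\kappa(s)(r+\epsilon)\le1$, which is the claim for $x\le r$. For $x\ge r$ we have $A_aA_\epsilon U(\cdot,s)=(A_\epsilon U(\cdot,m))(\cdot+a)\ge0$, and (4.1) applies. ∎

**Lemma 4.4.** *For all $x\in\mathbb R$, $s\ge0$ and $b\le\epsilon$,*
$$\mathbf 1_{\{b\le1,\ b^2\le s\}}\ U\big((x+b)^+,\,s-b^2\big)\le U(x,s)+b\,U_x(x,s),\tag{4.9}$$
*where the left-hand side is $0$ if the indicator vanishes.*

*Proof.* The right-hand side is nonnegative by Lemma 4.3. So we may assume $b\le1$ and $b^2\le s$. The case $b=0$ is trivial, so let $b\ne0$. Write $s=m+\alpha^2$ with $0<\alpha\le1$, and $r=\sqrt s$.

*Case 1: $x\ge r$ and $b>0$.* If $b\le\alpha$, apply Lemma 4.2 with $f=W_m$ and $(a,d)=(0,\alpha)$. If $b>\alpha$, then $m\ge1$, and we apply it with $f=W_{m-1}$ and $(a,d)=(\alpha,1)$. In both situations (4.7) gives $P_aP_df=W_s$ and $P_cf=W_{s-b^2}$. The conclusion of that lemma is (4.9).

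We record some consequences. The function $U$ is smooth on the open set $\mathcal O=\{(x,s):x>\sqrt s,\ s>0\text{ not an integer}\}$. Expanding Case 1 to second order as $b\downarrow0$ gives
$$U_s\ge\tfrac12U_{xx}\ge0\quad\text{on }\mathcal O.$$
Next, differentiate the identity $U(x,m+\alpha^2)+\alpha U_x(x,m+\alpha^2)=U(x+\alpha,m)$ in $\alpha$ and in $x$, and subtract. This gives $U_s+\alpha U_{xs}=\frac12U_{xx}$, and hence
$$U_{xs}\le0\quad\text{on }\mathcal O.$$
Finally, $U_s\ge0$ and Lemma 4.3(b) show that $U(x,\cdot)$ is nondecreasing for each $x\ge0$.

*Case 2: $x\ge r$ and $b<0$.* Put $h=-b\le r$, $x_0=x-h\ge0$ and $s_0=s-h^2$. Consider the continuous function
$$J(t)=U(x_0+t,\,s_0+t^2)-t\,U_x(x_0+t,\,s_0+t^2),\qquad 0\le t\le h.$$
Inequality (4.9) states that $J(0)\le J(h)$. The quantity $(x_0+t)^2-(s_0+t^2)$ is affine in $t$, so its sign divides $[0,h]$ into at most two intervals. Where it is nonpositive,
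$$J(t)=1-\kappa(s_0+t^2)\,x_0,$$
which is nondecreasing. Where it is positive, the point $(x_0+t,s_0+t^2)$ lies in $\mathcal O$ for all but finitely many $t$, and
$$J'(t)=2t\big(U_s-\tfrac12U_{xx}\big)-2t^2U_{xs}\ge0.$$
Thus $J$ is nondecreasing.

*Case 3: $x<r$.* The right-hand side of (4.9) is $1-\kappa(s)(x+b)$. If $x+b\le r$, this is at least $U((x+b)^+,s)$, and monotonicity in $s$ finishes the proof. Otherwise $b'=x+b-r$ lies in $(0,b)$. Monotonicity in $s$ and Case 1 at the point $r$ give
$$U(x+b,s-b^2)\le U(r+b',s-b'^2)\le1-\kappa(s)(r+b')=1-\kappa(s)(x+b).\qquad∎$$

*Proof of Theorem 2.1.* Put $x_k=x-S_k$ and $s_k=v^2-\sum_{i\le k}\eta_i^2$, with $x_0=x$ and $s_0=v^2$. Let $\tau$ be the first $k$ at which $x_k\le0$, $s_k<0$ or $\eta_k<-1$, with $\tau=\infty$ if there is none. Set
$$Z_k=U(x_k^+,s_k)\quad\text{if }s_k\ge0\text{ and }\eta_i\ge-1\text{ for all }i\le k,$$
and $Z_k=0$ otherwise. Define predictable stakes, with values in $[0,1/\epsilon]$, by
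$$\lambda_k=-U_x(x_{k-1}-\hat\xi_k,\ s_{k-1})\ \text{ for }k\le\tau,\qquad \lambda_k=0\ \text{ for }k>\tau.\tag{4.10}$$

Let $k\le\tau$. Apply (4.9) at the point $z=x_{k-1}-\hat\xi_k$ with $b=-\eta_k$, so that $z+b=x_k$. By convexity of $U(\cdot,s_{k-1})$,
$$Z_k\le U(z,s_{k-1})+\hat\xi_k\,U_x(z,s_{k-1})+\lambda_k\xi_k\le U(x_{k-1},s_{k-1})+\lambda_k\xi_k=Z_{k-1}+\lambda_k\xi_k.$$
Summation gives, for every $k$,
$$0\le Z_{k\wedge\tau}\le U(x,v^2)+\sum_{i=1}^k\lambda_i\xi_i.\tag{4.11}$$
On the event in (2.2) we have $\tau\le n$ and $Z_\tau=1$. Since $\mathbf E(\lambda_i\xi_i)\le0$, taking expectations at $k=n$ proves the theorem. ∎

## 5. Proof of Theorem 2.2

Fix $v$. For $x,s>0$, let $V(x,s)$ be the supremum of the probability in (2.2), with $s$ in place of $v^2$, over the martingales described in the theorem. Put $V(0,s)=1$. The function $V$ is nondecreasing in $s$.

Such martingales can be concatenated. After a first stage with finitely many outcomes, we continue on each outcome with a nearly optimal martingale, and pad with zero differences. We use this to prove
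$$V(x,s+\omega)\ge U(x,s)\qquad\text{for all }x\ge0,\ 0\le s\le v^2,\ \omega>0.\tag{5.1}$$
Below, $N$ is a large integer. The step $\delta$ is of order $1/N$, so we may assume $\delta\le\min(1,v)$ and $N\delta^2\le\omega/2$.

Let $s=0$ and $\delta=x/N$. Take $N$ independent differences, equal to $\delta$ with probability $\epsilon/(\epsilon+\delta)$ and to $-\epsilon$ otherwise. All of them equal $\delta$ with probability $(1+\delta/\epsilon)^{-N}\ge e^{-x/\epsilon}$. This proves (5.1) for $s=0$.

Suppose that (5.1) holds for $s=m$, and let $s=m+a^2=r^2\le v^2$ with $0<a\le1$.

*The case $x=r$.* Take one difference, equal to $r$ with probability $a/(r+a)$ and to $-a$ otherwise. By the induction hypothesis and (4.8),
$$V(r,s+\omega)\ge\frac a{r+a}+\frac r{r+a}\,V(r+a,m+\omega)\ge U(r,s).$$

*The case $x>r$.* Put $\delta=(x-r)/N$ and $p=a/(a+\delta)$. Take up to $N$ differences, equal to $\delta$ with probability $p$ and to $-a$ otherwise, and end the stage at the first value $-a$. The induction hypothesis and the preceding case, both with $\omega/2$, give
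$$V(x,s+\omega)\ge p^NU(r,s)+\sum_{j=0}^{N-1}p^j(1-p)\,U(x-j\delta+a,m).$$
As $N\to\infty$, the right-hand side converges to the expression (2.1) for $U(x,s)$.

*The case $0<x<r$.* Put $\delta=(r-x)/N$. While the remaining distance $z$ lies in $(0,r)$, take a difference equal to $z$ with probability $\delta/(z+\delta)$ and to $-\delta$ otherwise. The distance reaches $r$ with probability $x/r$. Otherwise it reaches $0$, with squared variation at most $N\delta^2+s$. Hence
$$V(x,s+\omega)\ge1-\frac xr+\frac xr\,U(r,s)=U(x,s).$$

This proves (5.1). It follows that $V(x,v^2)\ge U(x,s)$ for all $s<v^2$. Letting $s\uparrow v^2$ and using Theorem 2.1, we obtain $V(x,v^2)=U(x,v^2)$. ∎

## 6. Proof of Corollary 2.3 and Theorem 2.4

In this section $\epsilon=1$.

*Proof of Corollary 2.3.* The right-hand side $F$ of (2.3) satisfies $A_vF=e^{-x-v}$ and $F(v)=(1+e^{-2v})/2$. By (4.8), these conditions characterize $U(\cdot,v^2)$ on $[v,\infty)$.

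For $m\ge1$, the function $U(\cdot,m)$ is characterized on $[\sqrt m,\infty)$ by
$$A_1U(\cdot,m)=U(\cdot+1,m-1),\qquad U(\sqrt m,m)-\sqrt m\,U_x(\sqrt m,m)=1.\tag{6.1}$$
Since $A_1\pi_j=\pi_{j-1}$, the functions (2.4) satisfy the first equation. The second is (2.5). ∎

*Proof of Theorem 2.4.* (i) For $\theta=0$ the claim follows from (2.4). For $a=\sqrt\theta\in(0,1)$, formula (2.1) gives
$$e^xU(x,v^2)=o(1)+\frac1a\int_0^{x-v}e^{-u(1/a-1)}\,e^{x-u}U(x-u+a,m)\,du.$$
By (2.4), $e^tU(t+a,m)$ is a polynomial with leading term $e^{-a-m}t^m/m!$. Divide by $x^m$ and apply dominated convergence.

To prove (ii) and (iii), put
$$G_m(x)=\sum_{j=0}^m\pi_j(x+m),\qquad g_m(x)=-G_m'(x)=\pi_m(x+m)=\pi_m(m)\,B(x,\sqrt m).$$
Both sequences satisfy the first equation in (6.1), and $g_m'\le0$ on $[0,\infty)$. By the central limit theorem and Stirling's formula,
$$\beta_m:=G_m(\sqrt m)+\sqrt m\,g_m(\sqrt m)\to\beta.$$

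Given $\delta>0$, choose $m_0\ge1$ such that $|\beta_m-\beta|\le\delta$ for $m>m_0$. By (2.4) there is a constant $C$ such that, for either sign,
$$T_m=Cg_m+\delta\,U(\cdot,m)\pm\big(G_m-\beta\,U(\cdot,m)\big)$$
is nonnegative on $[\sqrt m,\infty)$ when $m=m_0$. For $m>m_0$ and $r=\sqrt m$, we have $A_1T_m=T_{m-1}(\cdot+1)$ and $T_m(r)-rT_m'(r)\ge0$. Hence $(1+r)T_m(r)\ge r\,T_{m-1}(r+1)$. By (4.1) and induction, $T_m\ge0$ on $[\sqrt m,\infty)$. Thus
$$\big|G_m(x)-\beta\,U(x,m)\big|\le\delta\,U(x,m)+Cg_m(x),\qquad m\ge m_0,\ x\ge\sqrt m.\tag{6.2}$$

(ii) For $t\ge1$ we have $G_m(t\sqrt m)\to1-\Phi(t)$ and $g_m(t\sqrt m)\to0$. So (6.2) gives the limit along integer values of $v^2$. For $t\le1$, use the fact that $U(\cdot,m)$ is affine on $[0,\sqrt m]$. General $v$ follows because $U$ is monotone in $s$ and $1$-Lipschitz in $x$.

(iii) With $z=m/(x+m)$,
$$\frac{G_m(x)}{g_m(x)}=\sum_{j=0}^mz^j\prod_{i<j}\Big(1-\frac im\Big).$$
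This lies between $\sum_{j\ge0}z^j(1-j^2/m)$ and $\sum_{j\ge0}z^j$. Both sums are asymptotic to $m/x$ when $x/\sqrt m\to\infty$ and $x/m\to0$. In particular $g_m(x)=o(G_m(x))$, and (6.2) yields
$$U(x,m)\sim\frac{m}{\beta x}\,g_m(x)\sim\frac{\sqrt m}{\beta\sqrt{2\pi}\,x}\,B(x,\sqrt m).$$
In this range $\log B(x,\sqrt{m+1})-\log B(x,\sqrt m)=O(x^2/m^2)\to0$. Monotonicity in $s$ therefore extends the result to general $v$. ∎

## 7. Proof of Theorems 3.1–3.3

*Proof of Theorem 3.1.* Apply Theorem 2.1 with $\xi_i=(Y_i-\mu)/y$, $\hat\xi_i=(\hat Y_i-\mu)/y$ and $\epsilon=L/y$, and let $n\to\infty$. Now let $\hat Y_i=L=\mu$. Each martingale of Theorem 2.2, continued by zero differences, gives nonnegative observations $Y_i=\mu+y\xi_i$ that satisfy $H_0$. This proves the last claim. ∎

*Proof of Theorem 3.2.* Inequality (4.11), with $\epsilon=1$ and $\hat\xi_i=0$, holds for every sequence of outcomes. So the initial capital $U^1(x,v^2)$ is sufficient.

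Conversely, suppose that an initial capital $w$ is sufficient. Against any martingale of Theorem 2.2, the capital is a nonnegative martingale. By the maximal inequality, the event in (1.1) has probability at most $w$. Theorem 2.2 then gives $w\ge U^1(x,v^2)$. ∎

*Proof of Theorem 3.3.* Construct the process from one i.i.d. sequence $Y_1,Y_2,\dots$ of offspring numbers, assigned to the individuals generation by generation. Put $\xi_i=Y_i/\mu-1\ge-1$. Then $(\mu_n-\mu)N_n=\mu S_{N_n}$ and $Q_n=\mu^2[S]_{N_n}$. Apply Theorem 2.1 with $\epsilon=1$ and $\hat\xi_i=0$, and let the horizon tend to infinity. ∎
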